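# Policy invariance without the discount factor: Exact limits for reward shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

Potential-based shaping preserves optimal policies, but its formula contains the discount factor $\gamma$, which belongs to the learner. This paper asks how much of $\gamma$ the trainer has to find out. Suppose the trainer knows only that $\gamma\ge\gamma_0$, and the learner may send messages but will send whichever ones pay best. For shaping signals whose size is at most a constant multiple of the progress they report, we show that exact policy invariance is possible if and only if the messages can carry $\ln(1/\gamma_0)$ nats per step, or one bit per half-life of the discount. The multiple must be at least $\gamma_0^{-3}$, and any larger one suffices. If the learner is silent, exact invariance is impossible, and there is a unique best rule for long horizons. It is given by Laguerre polynomials, its loss is exponentially small in the horizon, and it is exact in each fixed finite MDP once $\gamma$ is close enough to 1.

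## 1 Introduction

In reward shaping, a *trainer* guides a learner by adding rewards of its own to those of a Markov decision process (MDP). [Ng et al., 1999] showed that a memoryless added reward preserves optimal policies in every MDP exactly when it has the form

$$F(s,a,s')=\gamma\Phi(s')-\Phi(s).\tag{1}$$

A trainer can use this formula knowing nothing about the dynamics or the true rewards. It does need one number, and it needs that number exactly. How much must a trainer know about the discount factor?

Ng et al. close by suggesting that one might simply pay $\Phi(s')-\Phi(s)$, at the cost of their guarantee. Later invariance theorems cover time-varying potentials [Devlin and Kudenko, 2012], known transition graphs [Jenner et al., 2022] and history-dependent rewards [Forbes et al., 2024, Lidayan et al., 2025], but all take $\gamma$ as given. To our knowledge the question has not been studied. It arises in at least two settings:

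- The learner may be a person [Lieder et al., 2019] or someone else's agent, whose patience is private.
- One reward stream may serve many discount factors, as in a shared benchmark or an agent that learns over several horizons [Fedus et al., 2019].

The two obvious remedies both fail. If (1) is used with a number $\theta$ in place of $\gamma$, the learner collects

$$\sum_{t\ge0}\gamma^t\big(\theta\Phi(s_{t+1})-\Phi(s_t)\big)=-\Phi(s_0)+(\theta-\gamma)\sum_{t\ge0}\gamma^t\Phi(s_{t+1}).\tag{2}$$

The first remedy is to set $\theta=1$. The last term is then a weighted average of $\Phi$, so the learner will give up true reward, as much as the whole range of $\Phi$, to park in a dead end of high potential. This happens however close $\gamma$ is to 1. The second remedy is to ask the learner for $\gamma$. But when $\Phi\ge0$, Equation (2) tells it to name the largest number allowed, and we are back at the first.

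Asking can nevertheless be made to work, and we determine what it costs. Section 2 sets up the problem. Section 3 gives the thresholds for exact invariance, and then the best rule for a learner that cannot be asked. Section 4 has numerical examples, and Section 5 relates the results to control and approximation theory.

## 2 Preliminaries

### 2.1 Definitions

An **MDP** $M=(S,A,T,\gamma,R)$ has finite state and action sets, transition probabilities $T$, a discount factor $\gamma\in(0,1)$, and rewards $R(s,a,s')$. Policies may be randomized and may depend on the history. We write $V^\pi_M$, $V^*_M$ and $Q^*_M$ for the usual value functions.

The trainer's advice is a **potential** $\Phi$, scaled to take values in $[0,1]$. Along a trajectory, the **readings** are $x_t=\Phi(s_t)$, and the **progress** at step $t$ is $u_t=x_{t+1}-x_t$.

We identify a real sequence $y$ with the power series $y(z)=\sum_t y_tz^t$, so that $y(\gamma)$ is its discounted sum. The norms $\|y\|_1$ and $\|y\|_2$ are those of the sequence, while $\|y\|_\infty=\sup_{|z|<1}|y(z)|$. We use two standard facts [Duren, 1970]. The first is $\|by\|_2\le\|b\|_\infty\|y\|_2$. The second follows from Jensen's formula: if $z_1,\dots,z_n$ are zeros of $y$ in the unit disc, each listed at most as often as its multiplicity, then

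$$|y(0)|\le\|y\|_2\,|z_1\cdots z_n|.\tag{3}$$

### 2.2 Shaping Rules

At step $t$ the learner chooses an action and a **message** $m_t$. The message comes from a finite nonempty set, which may depend on the earlier messages, and it has no effect on the MDP. If $N_t$ is the number of possible strings $m_0\dots m_t$, the **rate** of communication is $\rho=\limsup_t\frac1t\ln N_t$.

A **shaping rule** specifies the message sets and pays

$$f_t=u_t+w_t(x_0,\dots,x_t;\,m_0,\dots,m_t),\tag{4}$$

where the $w_t$ are arbitrary real functions. It is **silent** if $N_t=1$ for all $t$. The form (4) obliges the rule to deliver the advice. Since $w_t$ does not depend on the current move, the immediate payments for different moves differ exactly as their potentials do.

A rule has **gain** at most $B$ if, for all readings, all messages and all $t$,

$$\sum_{k\le t}f_k^2\le B^2\sum_{k\le t}u_k^2 .\tag{5}$$

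Thus the payments are at most $B$ times the progress in root mean square, and nothing is paid until the potential moves. Formula (1), applied to $\Phi/\gamma$, is a rule in the sense of (4), but it keeps charging a learner at rest and so has infinite gain. Remark 4 gives a version with gain $1/\gamma$, and Remark 3 treats all rules with bounded payments.

In the **shaped problem** $M'$, the learner chooses actions and messages to maximize the expected discounted sum of true rewards and payments. If the rule has finite gain or bounded payments, then $f_t=O(\sqrt t)$ uniformly, and optimal policies exist by compactness. The **loss** of a rule is

$$\ell(\gamma)=\sup\,\big[V^*_M(s)-V^\pi_M(s)\big].$$

The supremum runs over all MDPs with discount $\gamma$, all potentials, all start states $s$, and all $\pi$ optimal in $M'$ from $s$. The rule is **safe** at $\gamma$ if $\ell(\gamma)=0$.

## 3 Main results

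Consider a single unit of progress. The rule pays 1 at once and makes corrections later, giving a series $y$ with $y(0)=1$. Safety at $\gamma$ requires $y(\gamma)=0$, and no such series vanishes on an interval.

With messages, the learner chooses $y$ from a menu, and only its *favorite* item has to be worth zero. Take the menu

$$y_\theta(z)=(1-z/\gamma_0)(1-z/\theta)^2,\qquad\theta\in[\gamma_0,1).\tag{6}$$

To a learner with $\gamma\ge\gamma_0$, every item is worth at most zero, and the item $\theta=\gamma$ is worth exactly zero. This menu needs an infinitely precise message, handles only one step of positive progress, and makes large corrections. The following theorem removes the first two defects and reduces the third as far as possible.

**Theorem 1** *Let $0<\gamma_0<1$.*

- *(Sufficiency) For every $B>\gamma_0^{-3}$ there is a rule with gain at most $B$, bounded payments and rate $\ln(1/\gamma_0)$ that is safe at every $\gamma\in[\gamma_0,1)$.*
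- *(Necessity) If a rule with gain at most $B$ and rate $\rho$ is safe throughout an interval $[\gamma_0,\gamma_1)$, however short, then*
$$B\ge\gamma_0^{-3}\qquad\text{and}\qquad\rho\ge\ln(1/\gamma_0).$$
*Indeed, a rule with finite gain and rate $\rho$ is unsafe at almost every $\gamma<e^{-\rho}$.*

The two resources cannot be traded: more talk does not lower the gain, and more gain does not lower the rate. In particular, although $\gamma$ never changes, no finite conversation is enough. Necessity is proved in Appendix A.

**Proof (of sufficiency):** We build the two factors of (6) separately.

*Step 1: a stream that no learner values above zero.* Let $P=1-\gamma_0^2$. The trainer keeps a debt $D_t$, starting from $D_0=0$, and sets

$$v_t=u_t-PD_t,\qquad D_{t+1}=\max\{0,\ (D_t+v_t)/\gamma_0\}.$$

Since $(D_t+v_t)/\gamma_0=\gamma_0D_t+u_t/\gamma_0$ and $|u_t|\le1$, both $D_t$ and $v_t$ are uniformly bounded. Also $v_t\le\gamma_0D_{t+1}-D_t$. So for every $\gamma\in[\gamma_0,1)$,

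$$v(\gamma)\le\sum_{t\ge1}\gamma^{t-1}(\gamma_0-\gamma)D_t\le0.\tag{7}$$

Expanding the squares gives

$$v_t^2+PD_{t+1}^2\le(u_t-PD_t)^2+P(\gamma_0D_t+u_t/\gamma_0)^2=u_t^2/\gamma_0^2+PD_t^2 .$$

This telescopes to

$$\sum_{k\le t}v_k^2\le\gamma_0^{-2}\sum_{k\le t}u_k^2.\tag{8}$$

*Step 2: a series that vanishes at a point not yet known.* Let $N_0\le N_1\le\cdots$ be powers of two such that

$$\sigma=\sum_{t\ge2}\varepsilon_t<\infty,\qquad\text{where }\varepsilon_t=t\,\gamma_0^{-t}/N_{t-1}.\tag{9}$$

Cut $[\gamma_0,1]$ into $N_t$ equal closed intervals. The message $m_t$ selects one of them, $I_t$, subject to $I_t\subseteq I_{t-1}$. There are thus exactly $N_t$ strings $m_0\dots m_t$. Let $\theta_t$ be the left endpoint of $I_t$, and let $\theta=\lim\theta_t$. Define polynomials

$$p_0=1,\qquad p_t(z)=p_{t-1}(z)-p_{t-1}(\theta_t)\,(z/\theta_t)^t .$$

Step $t\ge1$ adds only a term in $z^t$, uses only the messages up to time $t$, and achieves $p_t(\theta_t)=0$.

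Let $t\ge2$. Then $p_{t-1}(\theta_{t-1})=0$ and $|\theta_t-\theta_{t-1}|\le1/N_{t-1}$, while $|p'_{t-1}|\le t\|p_{t-1}\|_1$ on $[0,1]$. Hence the new coefficient has absolute value at most $\varepsilon_t\|p_{t-1}\|_1$, and $\|p_t\|_1\le(1+\varepsilon_t)\|p_{t-1}\|_1$. Since $p_1=1-z/\theta_1$, the $p_t$ converge in $\|\cdot\|_1$ to a series $p$ with

$$\|p-p_1\|_1\le(e^\sigma-1)(1+1/\gamma_0).$$

The convergence is uniform on $[0,1]$, so $p(\theta)=0$.

Put $b(z)=p(z)/(1-\gamma_0z)$. On the unit circle, $|1-z/\theta_1|^2/|1-\gamma_0z|^2$ is a ratio of affine functions of $\operatorname{Re}z$, so it is largest at $z=1$ or $z=-1$. At both points it is at most $\gamma_0^{-2}$, because $\gamma_0\le\theta_1\le1$. Therefore

$$\|b\|_\infty\le\frac1{\gamma_0}+\frac{(e^\sigma-1)(1+1/\gamma_0)}{1-\gamma_0}.\tag{10}$$

*Step 3: the rule.* Pay the coefficients of

$$f(z)=b(z)^2\,v(z).$$

We have $b(0)=1$, and the $k$th coefficient of $b^2$ is known at time $k$. So this rule has the form (4). Its payments are at most $\|b\|_1^2\sup_t|v_t|$ in absolute value, which is uniformly bounded. Since $f_0,\dots,f_t$ involve only $v_0,\dots,v_t$, (8) shows that (5) holds with the constant $\|b\|_\infty^2/\gamma_0$.

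Fix $K\ge1$, and let $N_t$ be the least power of two that is at least $K(t+1)^3\gamma_0^{-(t+1)}$. The rate is $\ln(1/\gamma_0)$, and $\sigma\le\sum_{t\ge2}1/(Kt^2)<1/K$. By (10), the gain is at most $B$ once $K$ is large.

Finally, let $\gamma\in[\gamma_0,1)$. By (7), $f(\gamma)=b(\gamma)^2v(\gamma)\le0$ for every trajectory and every message sequence. If the learner is *truthful*, meaning that $\gamma\in I_t$ for all $t$, then $\theta=\gamma$ and $f(\gamma)=0$. So $V^\pi_{M'}\le V^\pi_M$ for every $\pi$, with equality for truthful $\pi$. It follows that $V^*_{M'}=V^*_M$ and

$$V^*_M(s)-V^\pi_M(s)\le V^*_{M'}(s)-V^\pi_{M'}(s).\tag{11}$$

The right side is zero when $\pi$ is optimal in $M'$ from $s$. $\square$

**Corollary 2** *Suppose the learner sends one bit at each of the steps $0,L,2L,\dots$. If $\gamma_0^L>1/2$, some rule of finite gain is safe throughout $[\gamma_0,1)$. Every rule of finite gain is unsafe at almost every $\gamma$ with $\gamma^L<1/2$.*

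**Proof:** Here $N_t=2^{\lfloor t/L\rfloor+1}$, which satisfies (9) when $2^{1/L}\gamma_0>1$. The second claim is Theorem 1 with $\rho=(\ln2)/L$. $\square$

**Remark 1 (Robustness and honesty):** By (11), near-optimal policies of $M'$ are near-optimal in $M$, whatever messages they send. Every optimal policy of $M$, with truthful messages, is optimal in $M'$. If the learner could be trusted to be truthful, the rule $f=bu$ would do, with gain near $1/\gamma_0$. The cube in Theorem 1 is therefore the cost of making honesty optimal.

**Remark 2 (Other bonuses, longer advice):** The construction uses only $|u_t|\le1$. So it makes *any* bounded bonus safe, such as a novelty bonus or a reward for progress with no penalty for regress. The corrections can also be postponed. Run $h$ copies of the rule with $\gamma_0^h$ in place of $\gamma_0$, one for each residue of $t$ modulo $h$, sharing one message every $h$ steps. Then $w_t$ involves only $u_0,\dots,u_{t-h}$ and the messages, so a planner that looks $h$ steps ahead ranks its plans just as it would under $\Phi(s')-\Phi(s)$. The rate is unchanged, and any gain above $\gamma_0^{-3h}$ is achievable.

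**Remark 3 (Rules of infinite gain):** The need for a positive rate does not come from (5). Any rule with bounded payments that is safe throughout $[\gamma_0,\gamma_1)$ has rate at least $\frac12\ln(1/\gamma_0)$. This is also proved in Appendix A.

We turn to silent rules. For $B>1$ let

$$\Lambda(z)=B^{-2z/(1-z)}=B\exp\Big(-\ln B\cdot\frac{1+z}{1-z}\Big),$$

and call $f(z)=\Lambda(z)u(z)$ the **Laguerre rule**. The Laguerre polynomials $L_k$ satisfy $\sum_kL_k(2\ln B)z^k=\Lambda(z)/(1-z)$, so the rule's running total is

$$f_0+\dots+f_t=\sum_{k=0}^tL_k(2\ln B)\,u_{t-k}.$$

This formula involves neither $\gamma$ nor a bound on it.

**Theorem 3** *Let $B>1$.*

- *(Sufficiency) The Laguerre rule has gain at most $B$ and bounded payments. Its loss is $\ell(\gamma)=B^{-2\gamma/(1-\gamma)}$ for every $\gamma\in(0,1)$.*
- *(Necessity) For every other silent rule with gain at most $B$, linear or not, there are $\delta>0$ and a sequence of discount factors tending to 1 along which $\ell(\gamma)\ge e^{\delta/(1-\gamma)}B^{-2\gamma/(1-\gamma)}$.*

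**Proof (of sufficiency):** Consider any rule $f=bu$, where $b$ is a fixed series with $b(0)=1$ and $\|b\|_\infty<\infty$. Its gain is at most $\|b\|_\infty$. By (2) with $\theta=1$, the sum $u(\gamma)$ lies in $[-x_0,1-x_0]$. So the expected total payments of two policies from the same state differ by at most $|b(\gamma)|$, and $\ell(\gamma)\le|b(\gamma)|$. Lemma 5 in the Appendix, applied to the readings $0,1,1,\dots$, gives equality. For $b=\Lambda$ we have $\|\Lambda\|_\infty\le B$, since $(1+z)/(1-z)$ has positive real part in the disc.

For boundedness, write $u(z)=(1-z)\sum_t(x_{t+1}-x_0)z^t$. The coefficients of $(1-z)\Lambda(z)$ are the generalized Laguerre values $L_k^{(-2)}(2\ln B)$. For fixed real $\alpha$ and $\mu>0$ one has $L^{(\alpha)}_k(\mu)=O(k^{\alpha/2-1/4})$ [Szegő, 1975, Theorem 8.22.1]. So these coefficients are $O(k^{-5/4})$, and hence absolutely summable. $\square$

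In a fixed problem, a loss this small is eventually zero.

**Corollary 4** *Fix $S,A,T,R$ and $\Phi$, and use the Laguerre rule. For all $\gamma$ sufficiently close to 1, every policy optimal in $M'$ from a state $s$ is optimal in $M$ from $s$.*

**Proof:** The returns in $M'$ equal those of the ordinary MDP $M''$ with reward $R+\Lambda(\gamma)(\Phi(s')-\Phi(s))$. So an optimal policy almost surely takes only actions that are optimal in $M''$. If $a$ is such an action at a state $\bar s$, it begins a policy that is optimal in $M''$ from $\bar s$. Theorem 3 then gives $V^*_M(\bar s)-Q^*_M(\bar s,a)\le\Lambda(\gamma)$.

One stationary policy is optimal in $M$ for all $\gamma$ near 1 [Blackwell, 1962]. So near 1, each of the finitely many gaps $V^*_M-Q^*_M$ is a rational function of $\gamma$. Each either vanishes identically or eventually exceeds a power of $1-\gamma$, and hence exceeds $\Lambda(\gamma)$. For $\gamma$ near 1, therefore, every action taken has gap zero, and the policy is optimal in $M$. $\square$

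**Remark 4 (Exact safety in silence):** A silent rule with gain at most $B$ can be safe on a set $\Gamma$ if and only if $\prod_{\gamma\in\Gamma}\gamma\ge1/B$. Necessity is (3), applied to the payments for the readings $0,1,1,\dots$, which vanish on $\Gamma$ by Lemma 5. For sufficiency, use $f=bu$ with the rescaled Blaschke product $b(z)=\prod_{\gamma\in\Gamma}(1-z/\gamma)/(1-\gamma z)$. So one silent rule serves all the horizons $1/(1-\gamma)=4,9,16,\dots$ with gain 2, while none of finite gain serves $2,3,4,\dots$.

## 4 Examples

The numbers in this section are evaluations of the formulas above, not simulations.

Suppose the trainer knows that $\gamma\ge0.99$. Exact invariance then costs a gain of $0.99^{-3}\approx1.031$, a shaping signal about 3% larger than the plain differences $\Phi(s')-\Phi(s)$. As for communication, $0.99^{68}>1/2>0.99^{69}$. One bit every 68 steps is enough for some finite gain, and one bit every 69 steps is not. To bring the gain near 1.031, our construction also uses a long first message.

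For a silent learner, the table gives the worst-case loss as a fraction of the range of $\Phi$.

| Rule | $\gamma=0.9$ | $\gamma=0.95$ | $\gamma=0.99$ |
|---|---|---|---|
| $\Phi(s')-\Phi(s)$ | 1 | 1 | 1 |
| Laguerre, $B=1.1$ | 0.18 | 0.027 | $6.4\times10^{-9}$ |
| Laguerre, $B=1.5$ | $6.8\times10^{-4}$ | $2.0\times10^{-7}$ | $1.4\times10^{-35}$ |

The Laguerre rule remembers the whole history, but it has a simple approximation. Subtract from $u_t$ an exponential moving average of its past values, with step size $\eta=2(1-B^{-1/d})$, and repeat on the result until there are $d$ stages in all. This is the rule $f=bu$ with

$$b(z)=\Big(1+\frac{\eta z}{1-z}\Big)^{-d}.$$

It stores $d$ averages, satisfies $\|b\|_\infty=B$, and tends to the Laguerre rule as $d\to\infty$. With $B=1.1$ and $d=10$, its loss at $\gamma=0.99$ is $2.6\times10^{-5}$. Each stage is the simplest form of reward centering [Naik et al., 2024], applied to the shaping signal alone.

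## 5 Discussion and Conclusions

We have determined the communication rate and the amplification needed for exact policy invariance when $\gamma$ is unknown, and the best long-horizon rule when there is no communication.

That shaping is tied to its discount factor is familiar from inverse reinforcement learning. There, two discount factors can remove the shaping ambiguity [Cao et al., 2021], and a misspecified one can yield the wrong policy [Skalse and Abate, 2023]. The idea of paying a bonus and later taking it back with interest appears in [Forbes et al., 2024], for known $\gamma$. Remark 2 gives a guarantee of that kind for a continuum of discount factors at once.

The threshold $\ln(1/\gamma_0)$ equals the data rate needed to stabilize a scalar system with pole $1/\gamma_0$ [Tatikonda and Mitter, 2004], and a debt is such a system. In that theorem the pole is known and a cooperative sensor reports the state. Here every input is seen, the pole is unknown, and the sender is self-interested. The square in (6) is borrowed from quadratic scoring rules [Savage, 1971]. Lemma 6 is in the spirit of transversality arguments for zeros of power series [Solomyak, 1995].

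The order of decay in Theorem 3 is known in approximation theory. [Güntürk, 2005] constructs power series with coefficients $\pm1$ that decay like $e^{-C/(1-z)}$, and [Borwein et al., 1999] show that bounded coefficients permit no faster order. Lemma 7 is classical. Theorem 3 adds the exact loss and the uniqueness of the rule among all nonlinear, time-varying ones.

Our guarantees concern returns, and we make no claim about learning time. A bootstrapping learner must include the trainer's memory in its state for them to apply. We also leave two points undecided: whether the gain $\gamma_0^{-3}$ is itself attained, and whether the factor $\frac12$ in Remark 3 can be removed.

## Appendix A: Proofs of necessity

We first turn payments into losses, adapting the two-branch construction of [Ng et al., 1999].

**Lemma 5** *Fix a rule of finite gain and an eventually constant sequence of readings. Let $y_m$ be the payments for these readings under the infinite message sequence $m$. Then $W=\max_my_m(\gamma)$ exists, and $\ell(\gamma)\ge|W|$.*

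**Proof:** The message sequences form a compact space in the product topology. The payments are uniformly bounded by (5), so $y_m(\gamma)$ is continuous in $m$ and the maximum exists. Assume $W\ne0$, since otherwise there is nothing more to prove.

Let $x_t=x_n$ for all $t\ge n$, where $n\ge1$. Take states $s_0,\dots,s_n,\hat s$ with $\Phi(s_i)=x_i$ and $\Phi(\hat s)=x_0$. From $s_0$, action $a$ leads to $s_1$ and action $a'$ leads to $\hat s$. From $s_i$ with $0<i<n$, both actions lead to $s_{i+1}$. The states $s_n$ and $\hat s$ lead to themselves. Fix $c\in(0,1)$, give action $a$ at $s_0$ the reward $-cW$, and let all other rewards be zero.

By (5), nothing is paid after $a'$, so $a'$ is worth zero in both $M$ and $M'$. Action $a$ is worth $-cW$ in $M$. With the best messages it is worth $(1-c)W$ in $M'$. These have opposite signs, so every optimal policy in $M'$ takes the wrong action and loses $c|W|$. Let $c\to1$. $\square$

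**Lemma 6** *Let $\mathcal Y$ be a family of nonzero real power series with uniformly bounded coefficients. Suppose its members have at most $N_t$ distinct prefixes $(y_0,\dots,y_t)$, and let $\rho=\limsup_t\frac1t\ln N_t$. For $0<\lambda<1$, the set $Z$ of points in $[0,\lambda]$ at which some member vanishes has Hausdorff dimension at most $\rho/\ln(1/\lambda)$.*

**Proof:** For integers $k\ge0$ and $j\ge1$, let $Z_{k,j}$ be the set of $\gamma\in[0,\lambda]$ that have a *witness* $y\in\mathcal Y$ with

$$y^{(k)}(\gamma)=0\qquad\text{and}\qquad|y^{(k+1)}(\gamma)|\ge1/j.$$

Every zero has finite order, so these sets cover $Z$.

Fix $k$, $j$ and $q\in(\lambda,1)$. Since the coefficients are bounded, there is a constant $C$ with two properties on $[0,\lambda]$. First, $|y^{(k+2)}|\le C$ for all $y\in\mathcal Y$. Second, $|y^{(k)}-\tilde y^{(k)}|\le Cq^t$ whenever $y,\tilde y\in\mathcal Y$ agree up to index $t$.

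Split $Z_{k,j}$ into finitely many pieces of diameter at most $1/(jC)$. Let $\gamma$ and $\tilde\gamma$ lie in one piece, and suppose their witnesses $y$ and $\tilde y$ agree up to index $t$. Since $\tilde y^{(k)}(\tilde\gamma)=0$, Taylor's theorem at $\gamma$ gives

$$Cq^t\ge|y^{(k)}(\tilde\gamma)|\ge\frac{|\tilde\gamma-\gamma|}{j}-\frac C2|\tilde\gamma-\gamma|^2\ge\frac{|\tilde\gamma-\gamma|}{2j}.$$

So for every $t$, the piece is covered by $N_t$ sets of diameter at most $2jCq^t$. Its Hausdorff dimension is therefore at most $\rho/\ln(1/q)$. Let $q\to\lambda$, and take the countable union of the pieces. $\square$

**Proof (of necessity in Theorem 1):** Let $y_m$ be the payments for the readings $0,1,1,\dots$. Applying (5) to constant readings gives $w_0=0$. Hence $y_m(0)=1$, and (5) also gives $\|y_m\|_2\le B$. By Lemma 5,

$$\max_my_m(\gamma)=0\quad\text{at every safe }\gamma.\tag{12}$$

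For the gain, take $\gamma\in(\gamma_0,\gamma_1)$ and a maximizer $m$ in (12). Then $y_m\le0$ on $[\gamma_0,\gamma_1)$ and $y_m(\gamma)=0$, so the zero at $\gamma$ is at least double. Since $y_m(0)=1$ and $y_m(\gamma_0)\le0$, there is another zero in $(0,\gamma_0]$. By (3), $1\le B\gamma_0\gamma^2$. Letting $\gamma\to\gamma_0$ gives $B\ge\gamma_0^{-3}$.

For the rate, note that the payments up to time $t$ depend only on $m_0,\dots,m_t$. So Lemma 6 applies to the family $\{y_m\}$. By (12), for every $\lambda<e^{-\rho}$ the safe discount factors in $(0,\lambda]$ form a set of dimension less than 1, and hence of measure zero. The rule is thus unsafe at almost every $\gamma<e^{-\rho}$. Safety on $[\gamma_0,\gamma_1)$ therefore forces $\gamma_0\ge e^{-\rho}$. $\square$

**Proof (of Remark 3):** Consider three branches from a start state with reading 0. The first has readings $0,0,0,\dots$ and the second has readings $0,1,1,\dots$. The third moves to one of these two by a fair coin toss. At a safe $\gamma$, the best expected total payment must be the same number $W$ on all three. Otherwise, as in Lemma 5, we could offer two branches with different best payments and cancel half the difference with a true reward.

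Take an optimal deterministic way of sending messages on the third branch. It gives two message sequences with the same $m_0$, one for each outcome of the toss. Their total payments average to $W$ and neither exceeds $W$, so both equal $W$. The difference of the two payment series therefore vanishes at $\gamma$, and by (4) its constant term is 1. Such differences have bounded coefficients and at most $N_t^2$ prefixes. Lemma 6 gives $2\rho\ge\ln(1/\lambda)$ for every $\lambda\in(\gamma_0,\gamma_1)$. Let $\lambda\to\gamma_0$. $\square$

For Theorem 3 we need a classical fact about singular inner factors, whose proof we include.

**Lemma 7** *If $\|y\|_2<\infty$ and $\limsup_{\gamma\to1}(1-\gamma)\ln|y(\gamma)|\le-2\ln B$, then $\|y/\Lambda\|_2\le\|y\|_2/B$.*

**Proof:** Assume $y\neq0$. The inner–outer factorization [Duren, 1970, Chapter 2] writes $y=JO$. Here $J$ is analytic with $|J|\le1$, $\|O\|_2=\|y\|_2$, and $\ln|O|$ is the Poisson integral of an integrable function. The Poisson kernel at $\gamma$, multiplied by $1-\gamma$, is at most 2 and tends to zero almost everywhere as $\gamma\to1$. By dominated convergence, $(1-\gamma)\ln|O(\gamma)|\to0$. So $J$ satisfies the same decay hypothesis as $y$.

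Pass to the right half-plane by $\zeta=(1+z)/(1-z)$, and let $0<\kappa<\ln B$. The function $G=e^{\kappa\zeta}J$ is bounded on the positive real axis and satisfies $|G|\le e^{\kappa\operatorname{Re}\zeta}$. The Phragmén–Lindelöf principle, applied in each of the two quadrants, shows that $G$ is bounded. Applied again in the half-plane, it gives $|G|\le1$. Letting $\kappa\to\ln B$ yields $|y/\Lambda|\le|O|/B$ throughout the disc, which implies the claim. $\square$

**Proof (of necessity in Theorem 3):** Take a silent rule with gain at most $B$ for which no such $\delta$ exists. Then $\limsup_{\gamma\to1}(1-\gamma)\ln\ell(\gamma)\le-2\ln B$. We show that it is the Laguerre rule.

For any readings, define the formal power series $v=f/\Lambda$. Since $\Lambda(0)=1$, (4) gives

$$v_t=u_t+\tilde w_t(x_0,\dots,x_t)$$

for certain functions $\tilde w_t$. If the readings are eventually constant, then $|f(\gamma)|\le\ell(\gamma)$ by Lemma 5. Lemma 7 and (5) then give

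$$\|v\|_2\le\|f\|_2/B\le\|u\|_2.\tag{13}$$

We prove by induction that every $\tilde w_t$ vanishes. Suppose $\tilde w_k\equiv0$ for all $k<t$. Take any $x_0,\dots,x_t$, and keep the readings constant from then on. Then $v_k=u_k$ for $k<t$, and $u_k=0$ for $k\ge t$. The first $t$ terms of $v$ already exhaust the bound (13), so $v_t=0$, that is, $\tilde w_t(x_0,\dots,x_t)=0$.

Hence $v=u$ for all readings, and $f=\Lambda u$. $\square$
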